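\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,a4wide}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}

\title{A Short Proof of the Large Deviation Upper Bound for Nonlinear SGD:
One Tail Estimate for All Step-size Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

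\begin{abstract}
We give a short, elementary proof of the large deviation upper bound of Armacki,
Yu, Bajovi\'c, Jakoveti\'c and Kar for nonlinear stochastic gradient descent on
smooth non-convex costs, under symmetric noise with no moment conditions. For
step-sizes $a/(t+1)^\delta$ with $\delta\in(1/2,1)$, their theorem has three
regimes, with decay rates $t^{2\delta-1}$, $\sqrt t/\log t$ and $t^{2(1-\delta)}$.
We show that, for every such $\delta$ and every $a>0$, the smallest gradient norm
up to time $t$ exceeds a fixed threshold with probability at most $e^{-c\sqrt t}$,
once $t$ is large. All three decay rates are $o(\sqrt t)$, so their theorem
follows, and it remains true with the rate function raised to $+\infty$ away from
zero. The proof bounds the first $\Theta(\sqrt t)$ iterations deterministically
and applies Markov's inequality to the others. It uses no result from large
deviation theory.
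\end{abstract}

\section{Introduction}

Many learning tasks take the form
\begin{equation}\label{eq:problem}
    \min_{\bx\in\R^d} f(\bx),
\end{equation}
where the cost $f$ is smooth, possibly non-convex, and accessible only through
noisy gradients. If the noise has heavy tails, a single sample can throw
stochastic gradient descent (SGD) far off course. A common remedy is to pass each
noisy gradient through a bounded map, such as sign, clipping, quantization or
normalization. The resulting method is called \emph{nonlinear SGD}.

The main theorem of \citet[Theorem 1]{source} describes how unlikely it is that
this method, driven by symmetric noise, fails to find a nearly stationary point.
It is a large deviation principle (LDP) upper bound for
$X_t=\min_{k\le t}\|\nabla f(\bx^{(k)})\|^2$, where $\bx^{(k)}$ are the iterates.
Our aim is to derive that theorem, in full, from a stronger estimate that is
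easier to prove.

\paragraph{Literature review} Two lines of work bear on the argument.

\paragraph{Guarantees under symmetric noise} Noise symmetry was used in the
analysis of nonlinear recursions by \citet{polyak}, and later by \citet{chen} for
clipping and by \citet{jakovetic} for general nonlinearities. The proof in
\citet{source}, like the high-probability analysis in \citet{unified}, starts from
the inequality
\begin{equation}\label{eq:old}
    \E\langle\bx,\bPsi(\bx+\bz)\rangle\ge\min\{\alpha\|\bx\|,\beta\|\bx\|^2\},
\end{equation}
where $\bPsi$ is the nonlinearity, $\bz$ is the noise and $\alpha,\beta>0$ are
constants. It then estimates a moment-generating function (MGF) in three step-size
regimes, and concludes by a generalized G\"artner--Ellis theorem and the
contraction principle.

The closest later work is \citet{sharp}. Following \citet{liu}, they insert an
offset in the MGF to cancel the noise term. A case analysis then gives the
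high-probability rate $\widetilde{\mathcal O}(t^{-1/2})$ for a suitable step-size.
\citet{tight} observe that this corresponds to a tail of order $e^{-c\sqrt t}$.
They also report that it can be turned into an LDP upper bound, and list
$\sqrt t/\log t$ as the LDP decay rate for the framework. Their own, faster rates
concern plain and clipped SGD on costs with bounded gradients, and again go
through the G\"artner--Ellis theorem.

\paragraph{Guarantees from drift conditions} Turning a drift inequality into an
exponential supermartingale is the method of \citet{hajek}. It was adapted to
stochastic approximation with decreasing step-sizes by \citet{law}. Our
probabilistic step is of this kind, and we carry it out in full.

\paragraph{Contributions} Table~\ref{tab:comp} sets our proof beside the original
one.
\begin{enumerate}
    \item We prove a tail bound $e^{-c\sqrt t}$ for every step-size
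    $a/(t+1)^\delta$ with $a>0$ and $\delta\in(1/2,1)$
    (Theorem~\ref{thm:tail}). To our knowledge, this decay rate was not known over
    that range of step-sizes.

    \item We deduce the theorem of \citet{source}, with its exact decay rates and
    rate functions (Theorem~\ref{thm:ldp}). Since our decay rate is strictly
    faster, no constants have to be matched. Their extensions to averaged
    gradients and strongly convex costs follow as well (Corollary~\ref{cor:avg}).

    \item We replace \eqref{eq:old} by an affine lower bound
    (Lemma~\ref{lm:key}), which needs only the Cauchy--Schwarz inequality.
    Component-wise nonlinearities are handled as the one-dimensional case of joint
    ones.
\end{enumerate}

\begin{table}[t]
\caption{Ingredients of the two proofs, for step-sizes $a/(t+1)^\delta$ with
$\delta\in(1/2,1)$.}
\label{tab:comp}
\centering\small
\begin{tabular}{p{3.1cm}p{6.3cm}p{4.2cm}}
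\toprule
 & \citet{source} & This paper\\
\midrule
Drift inequality & two arguments, each using an imported lemma & Cauchy--Schwarz\\
Step-size regimes & three & one\\
From MGF to LDP & G\"artner--Ellis theorem, Legendre transform, contraction
principle & Markov's inequality\\
Tail decay rate & $t^{2\delta-1}$, $\sqrt t/\log t$ or $t^{2(1-\delta)}$ &
$\sqrt t$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Technical challenges} The difficulty is that gradients are unbounded.
The $k$-th step can change the cost by an amount of order $k^{1-2\delta}$, so the
early steps limit the MGF parameter $\lambda$ for which the drift absorbs the
noise. An offset argument started at the first iteration allows only a bounded
$\lambda$ and yields the decay rate $t^{1-\delta}$. For $\delta>2/3$, this is
slower than the theorem requires.

The new step is to leave the first $s$ iterations out of the MGF. Even in the
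worst case they contribute only $\mathcal O(s^{2-2\delta})$. If $s$ is a small
multiple of $\sqrt t$, this is a small fraction of the total drift, which has
order $t^{1-\delta}$. The remaining iterations allow $\lambda$ of order
$s^{2\delta-1}$, and the exponent becomes
$t^{\delta-1/2}\cdot t^{1-\delta}=\sqrt t$, whatever the value of $\delta$.

The other ideas are borrowed. Pairing $\bz$ with $-\bz$ and keeping only small
noise values appears in \citet{chen} and \citet{jakovetic}. The pathwise bounds
\eqref{eq:descent} and \eqref{eq:growth}, which we rederive, are those of
\citet{source}. The offset is the device of \citet{liu} and \citet{sharp}.

\paragraph{Paper organization} We recall the LDP upper bound in
Section~\ref{sec:prelim} and the algorithm in Section~\ref{sec:method}. The
results are stated in Section~\ref{sec:main}, followed by closing comments in
Section~\ref{sec:conclusion}. All proofs are in the Appendix.

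\paragraph{Notation} We write $[t]=\{1,\dots,t\}$ and set vectors in bold. Norms
and inner products are Euclidean. The notation $\widetilde{\mathcal O}$ suppresses
logarithmic factors. Sums over $k$ run over positive integers, and
$\log 0=-\infty$.

\section{Preliminaries}\label{sec:prelim}

A \emph{rate function} is a lower semi-continuous map $I:\R\to[0,\infty]$. It is
\emph{good} if its sub-level sets are compact. Real random variables $X_t$ satisfy
the \emph{LDP upper bound} with decay rate $n_t\to\infty$ and rate function $I$
if, for every Borel set $S\subset\R$ with closure $\overline S$,
\begin{equation}\label{eq:ldp}
    \limsup_{t\to\infty}\frac1{n_t}\log\Prob(X_t\in S)
    \le-\inf_{x\in\overline S}I(x).
\end{equation}
We need nothing from the theory beyond this definition; see \citet{dembo} for
background.

\section{Nonlinear SGD Framework}\label{sec:method}

Given a deterministic starting point $\bx^{(1)}\in\R^d$, nonlinear SGD for
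\eqref{eq:problem} is the recursion
\begin{equation}\label{eq:update}
    \bx^{(t+1)}=\bx^{(t)}-\eta_t\bPsi\big(\nabla f(\bx^{(t)})+\bz^{(t)}\big),
    \qquad \eta_t=\frac{a}{(t+1)^\delta},
\end{equation}
in which $\bz^{(t)}$ is the gradient noise. We allow the following maps
$\bPsi:\R^d\to\R^d$.

\begin{assump}\label{as:nonlin}
There is a bounded, non-decreasing function $\psi:[0,\infty)\to[0,\infty)$, with
$\psi(0)=0$ and $\psi(r)>0$ for $r>0$, such that $\bPsi$ has one of two forms.
\begin{enumerate}
    \item Joint: $\bPsi(\bx)=\psi(\|\bx\|)\,\bx/\|\bx\|$ for $\bx\ne\mathbf 0$,
    and $\bPsi(\mathbf 0)=\mathbf 0$.
    \item Component-wise: $[\bPsi(\bx)]_i=\psi(|x_i|)\operatorname{sign}(x_i)$ for
    $i\in[d]$.
\end{enumerate}
\end{assump}

Throughout, $C$ is any constant with $\|\bPsi(\bx)\|\le C$ for all $\bx$. Taking
$\bx$ on a coordinate axis shows that $\psi\le C$.

\begin{remark}
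Every map allowed by Assumption 1 of \citet{source} is covered. Their joint maps
are $\bx\mathcal N_2(\|\bx\|)$, and they require $\psi(r)=r\mathcal N_2(r)$ to be
bounded, non-decreasing and positive for $r>0$. Their component-wise maps apply a
bounded, odd, non-decreasing function $\mathcal N_1$ that is either discontinuous
at zero or strictly increasing near zero. Here we take $\psi=\mathcal N_1$ on
$[0,\infty)$. If $\psi(r)=0$ for some $r>0$, then $\mathcal N_1$ would vanish on
$[-r,r]$, which contradicts both alternatives.
\end{remark}

\section{Main Results}\label{sec:main}

Subsection~\ref{subsec:assump} lists the conditions on the cost and the noise.
Subsection~\ref{subsec:guar} states the tail bound and its consequences.

\subsection{Assumptions}\label{subsec:assump}

\begin{assump}\label{as:cost}
The gradient of $f$ is $L$-Lipschitz for some $L>0$, and
$f^\star\coloneqq\inf f$ is finite.
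\end{assump}

Integrating the gradient along a segment gives the usual inequality
\begin{equation}\label{eq:smooth}
    f(\by)\le f(\bx)+\langle\nabla f(\bx),\by-\bx\rangle+\tfrac L2\|\by-\bx\|^2.
\end{equation}

\begin{assump}\label{as:noise}
The vectors $\bz^{(1)},\bz^{(2)},\dots$ are independent copies of a random vector
$\bz$ that has the same law as $-\bz$ and satisfies $\Prob(\|\bz\|\le r)>0$ for
every $r>0$.
\end{assump}

\begin{remark}
Assumption~\ref{as:cost} is the same as in \citet{source}. They take independent,
identically distributed noise with a symmetric density that is positive near the
origin, which implies Assumption~\ref{as:noise}.
\end{remark}

\subsection{Guarantees}\label{subsec:guar}

The first statement says that the mean update direction is aligned with the
gradient, uniformly over gradients that are not too small.

\begin{lemma}\label{lm:key}
Under Assumptions~\ref{as:nonlin} and~\ref{as:noise}, for every $\epsilon>0$ there
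is an $m\in(0,C]$ such that
\[
    \E\langle\bx,\bPsi(\bx+\bz)\rangle\ge m(\|\bx\|-\epsilon)
    \qquad\text{for all }\bx\in\R^d.
\]
\end{lemma}

The tail bound concerns a weighted average of gradient norms. Set
\[
    N_t\coloneqq\sum_{k\le t}\eta_k,\qquad
    A_t\coloneqq\frac1{N_t}\sum_{k\le t}\eta_k\|\nabla f(\bx^{(k)})\|,\qquad
    X_t\coloneqq\min_{k\in[t]}\|\nabla f(\bx^{(k)})\|^2,
\]
and note that $0\le X_t\le A_t^2$.

\begin{theorem}\label{thm:tail}
Suppose that Assumptions~\ref{as:nonlin}--\ref{as:noise} hold, and run
\eqref{eq:update} with any $a>0$ and $\delta\in(1/2,1)$. For every $\theta>0$
there are constants $c>0$ and $t_0$ such that
\[
    \Prob(X_t\ge\theta^2)\le\Prob(A_t\ge\theta)\le e^{-c\sqrt t}
    \qquad\text{for all }t\ge t_0.
\]
\end{theorem}

The three numbered cases in the next statement make up Theorem 1 of
\citet{source}.

\begin{theorem}\label{thm:ldp}
In the setting of Theorem~\ref{thm:tail}, the sequence $X_t$ satisfies
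\eqref{eq:ldp} for every decay rate $n_t=o(\sqrt t)$ and every rate function with
$I(0)=0$. In particular, for any $\alpha,\beta>0$, it satisfies \eqref{eq:ldp}
with the good rate function
\[
    I(x)=\begin{cases}R\min\{\sqrt x,x\},&x\ge0,\\ +\infty,&x<0,\end{cases}
\]
where $n_t$ and $R$ depend on $\delta$ in the following way.
\begin{enumerate}
    \item If $\delta\in(1/2,3/4)$, then $n_t=t^{2\delta-1}$ and
    $R=\dfrac{(3-4\delta)\min\{\alpha^2,\beta^2\}}{16a^2C^4L^2}$.
    \item If $\delta=3/4$, then $n_t=\sqrt t/\log t$ and
    $R=\dfrac{\min\{\alpha^2,\beta^2\}}{16a^2C^4L^2}$.
    \item If $\delta\in(3/4,1)$, then $n_t=t^{2(1-\delta)}$ and
    \[
    R=\frac{(2\delta-1)(4\delta-3)\min\{\alpha^2,\beta^2\}}
    {16C^2\big[(1-\delta)^2(4\delta-3)\|\nabla f(\bx^{(1)})\|^2
    +a^2(2\delta-1)L^2C^2\big]}.
    \]
\end{enumerate}
\end{theorem}

\begin{remark}
In \citet{source}, $\alpha$ and $\beta$ are the particular constants of
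\eqref{eq:old}. Theorem~\ref{thm:ldp} holds for all positive values, so it covers
theirs without using \eqref{eq:old}. One may even take $I(x)=+\infty$ for every
$x\ne0$.
\end{remark}

\citet{source} also treat averages of
$G_k\coloneqq\min\{\|\nabla f(\bx^{(k)})\|,\|\nabla f(\bx^{(k)})\|^2\}$ and, in
their Corollary 1, the averaged iterate
$\widehat\bx^{(t)}\coloneqq\frac1t\sum_{k\le t}\bx^{(k)}$. Those results use the
same three decay rates, with rate functions that vanish at zero, so they are
contained in the following one.

\begin{corollary}\label{cor:avg}
The first assertion of Theorem~\ref{thm:ldp} remains true if $X_t$ is replaced by
$N_t^{-1}\sum_{k\le t}\eta_kG_k$ or by $\frac1t\sum_{k\le t}G_k$. If $f$ is also
$\mu$-strongly convex, with minimizer $\bx^\star$, then it remains true for
$\|\widehat\bx^{(t)}-\bx^\star\|^2$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

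The three regimes in the LDP upper bound for nonlinear SGD are consequences of one
tail estimate with decay rate $\sqrt t$. That estimate needs only an affine drift
inequality and a split of the iterations at a time of order $\sqrt t$. We have not
proved a matching lower bound. Nor have we revisited the mean-squared error and
almost sure rates of \citet{source}, which involve thresholds tending to zero and
rely on the quadratic part of \eqref{eq:old}.

\appendix

\section{Missing Proofs}

Subsection~\ref{app:lemma} treats Lemma~\ref{lm:key} and
Subsection~\ref{app:tail} treats Theorem~\ref{thm:tail}. The remaining statements
are deduced in Subsection~\ref{app:ldp}.

\subsection{Proof of Lemma~\ref{lm:key}}\label{app:lemma}

\begin{proof}
Fix $\bx$ and put $r=\epsilon/(2d)$, $\bu=\bx+\bz$, $\bv=\bx-\bz$ and
$H=\frac12\langle\bx,\bPsi(\bu)+\bPsi(\bv)\rangle$. By symmetry of the noise,
$\E H=\E\langle\bx,\bPsi(\bx+\bz)\rangle$. We claim that, for joint $\bPsi$,
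\begin{equation}\label{eq:pair}
    H\ge0\ \text{ always},\qquad
    H\ge\psi(r)(\|\bx\|-2r)\ \text{ if }\|\bz\|\le r.
\end{equation}
Indeed, the Cauchy--Schwarz inequality gives, for all $\by,\bw\in\R^d$,
\begin{equation}\label{eq:cs}
    \langle\by+\bw,\bPsi(\by)\rangle\ge\psi(\|\by\|)\,(\|\by\|-\|\bw\|).
\end{equation}
Since $2\bx=\bu+\bv$ and $\psi$ is non-decreasing, two applications of
\eqref{eq:cs} yield
\[
    4H\ge\big(\psi(\|\bu\|)-\psi(\|\bv\|)\big)\big(\|\bu\|-\|\bv\|\big)\ge0.
\]
For the second part of \eqref{eq:pair} we may therefore assume $\|\bx\|>2r$. Then
$\|\bu\|,\|\bv\|\ge\|\bx\|-r>r$, and the claim follows from \eqref{eq:cs} applied
to $\bx=\bu-\bz$ and to $\bx=\bv+\bz$.

A component-wise $\bPsi$ acts on each coordinate as a joint map in dimension one.
Summing \eqref{eq:pair} over the coordinates gives $H\ge0$, and
$H\ge\psi(r)(\sum_i|x_i|-2dr)$ if $\|\bz\|\le r$.

In both cases, $H$ is non-negative, and it is at least $\psi(r)(\|\bx\|-\epsilon)$
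on the event $\|\bz\|\le r$. Taking expectations proves the lemma with
$m=\psi(r)\,\Prob(\|\bz\|\le r)\in(0,C]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tail}}\label{app:tail}

\begin{proof}
Write $\bg_k=\nabla f(\bx^{(k)})$ and
$Y_k=\langle\bg_k,\bPsi(\bg_k+\bz^{(k)})\rangle$. Let $m$ be given by
Lemma~\ref{lm:key} for $\epsilon=\theta/4$. The vector $\bg_k$ is measurable with
respect to $\F_k=\sigma(\bz^{(1)},\dots,\bz^{(k-1)})$, and $\bz^{(k)}$ is
independent of $\F_k$. Hence
\begin{equation}\label{eq:drift}
    |Y_k|\le C\|\bg_k\|,\qquad \E[Y_k\mid\F_k]\ge m(\|\bg_k\|-\epsilon).
\end{equation}

\emph{Pathwise bounds.} Apply \eqref{eq:smooth} to consecutive iterates and sum.
Since $\delta>1/2$,
\begin{equation}\label{eq:descent}
    \sum_{k\le t}\eta_kY_k\le
    B\coloneqq f(\bx^{(1)})-f^\star+\frac{LC^2}2\sum_{k\ge1}\eta_k^2<\infty.
\end{equation}
The step-sizes satisfy
\begin{equation}\label{eq:steps}
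    \frac a2\,t^{1-\delta}\le t\eta_t\le N_t\le\frac a{1-\delta}\,t^{1-\delta}.
\end{equation}
Step $j$ has length at most $C\eta_j$, so $\|\bg_k\|\le\|\bg_1\|+LCN_k$. By
\eqref{eq:steps},
\begin{equation}\label{eq:growth}
    \eta_k\|\bg_k\|\le Kk^{1-2\delta},\qquad
    K\coloneqq a\|\bg_1\|+\frac{a^2LC}{1-\delta}.
\end{equation}
Now define
\[
    W_k\coloneqq\eta_k\Big(\frac m2\|\bg_k\|-m\epsilon-Y_k\Big),\qquad
    b\coloneqq\frac{am\epsilon}6,
\]
and let $t$ be large enough that $bt^{1-\delta}\ge B$. On the event
$A_t\ge\theta=4\epsilon$, inequalities \eqref{eq:descent} and \eqref{eq:steps}
give
\begin{equation}\label{eq:total}
    \sum_{k\le t}W_k\ge m\epsilon N_t-B\ge2b\,t^{1-\delta}.
\end{equation}
We split this sum at $s=\kappa\sqrt t$, where $\kappa\in(0,1]$ is a constant so
small that $CK\kappa^{2-2\delta}\le(1-\delta)b$.

\emph{Early iterations.} Since $m\le C$, \eqref{eq:drift} and \eqref{eq:growth}
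give $W_k\le2CKk^{1-2\delta}$. As $-1<1-2\delta<0$, on every sample path
\begin{equation}\label{eq:early}
    \sum_{k\le s}W_k\le2CK\int_0^su^{1-2\delta}\,du
    =\frac{CK}{1-\delta}\,s^{2-2\delta}\le b\,t^{1-\delta}.
\end{equation}

\emph{Late iterations.} Let $\lambda=ms^{2\delta-1}/(2C^2K)$. For $k>s$,
\eqref{eq:growth} gives $\lambda\eta_k\|\bg_k\|\le m/(2C^2)$. Thus
$|\lambda\eta_kY_k|\le1$ and
$(\lambda\eta_kY_k)^2\le\lambda\eta_k\frac m2\|\bg_k\|$. Using \eqref{eq:drift}
and the inequality $e^{-y}\le1-y+y^2$, valid for $|y|\le1$, we obtain
\[
    \E\big[e^{-\lambda\eta_kY_k}\mid\F_k\big]
    \le1-\lambda\eta_k\Big(\frac m2\|\bg_k\|-m\epsilon\Big)
    \le\exp\Big(-\lambda\eta_k\Big(\frac m2\|\bg_k\|-m\epsilon\Big)\Big).
\]
In other words, $\E[e^{\lambda W_k}\mid\F_k]\le1$. Each $W_k$ is
$\F_{k+1}$-measurable, so successive conditioning gives
$\E\exp\big(\lambda\sum_{s<k\le t}W_k\big)\le1$. By \eqref{eq:total},
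\eqref{eq:early} and Markov's inequality,
\[
    \Prob(A_t\ge\theta)
    \le\Prob\Big(\sum_{s<k\le t}W_k\ge b\,t^{1-\delta}\Big)
    \le e^{-\lambda bt^{1-\delta}}=e^{-c\sqrt t},
    \qquad c=\frac{bm\kappa^{2\delta-1}}{2C^2K}.
\]
The bound for $X_t$ follows from $X_t\le A_t^2$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:ldp} and Corollary~\ref{cor:avg}}
\label{app:ldp}

\begin{proof}[Proof of Theorem~\ref{thm:ldp}]
If $0\in\overline S$, the right side of \eqref{eq:ldp} is zero and the inequality
is trivial. Otherwise, $S$ misses $[0,\theta^2)$ for some $\theta>0$. For large
$t$, Theorem~\ref{thm:tail} then gives
\[
    \frac1{n_t}\log\Prob(X_t\in S)\le-\frac{c\sqrt t}{n_t}\longrightarrow-\infty.
\]
This proves the first assertion. In each of the three listed cases,
$n_t\to\infty$, $n_t=o(\sqrt t)$, $R>0$ and $I(0)=0$. For $y\ge0$, the sub-level
set $\{I\le y\}=[0,\max\{y/R,\,y^2/R^2\}]$ is compact, so $I$ is a good rate
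function.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:avg}]
The preceding argument applies to any non-negative sequence that is bounded by a
constant multiple of $A_t$ or of $A_t^2$. We have $G_k\le\|\bg_k\|$, and the
step-sizes decrease, so \eqref{eq:steps} gives
\[
    \frac1{N_t}\sum_{k\le t}\eta_kG_k\le A_t,\qquad
    \frac1t\sum_{k\le t}G_k\le\frac1t\sum_{k\le t}\|\bg_k\|
    \le\frac{N_t}{t\eta_t}A_t\le\frac{2A_t}{1-\delta}.
\]
Under strong convexity, $\mu\|\bx^{(k)}-\bx^\star\|\le\|\bg_k\|$. Averaging over
$k$ yields $\mu\|\widehat\bx^{(t)}-\bx^\star\|\le2A_t/(1-\delta)$.
\end{proof}

\end{document}
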